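\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\g}{\mathfrak{g}}

\begin{document}

\title{Controllability of Even Uniform Hypergraphs via the Borsuk--Ulam Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Kalman-type rank condition of Chen, Surana, Bloch and Rajapakse for strong controllability of even uniform hypergraphs. The proof applies to every homogeneous polynomial drift of odd degree with constant input directions and unconstrained controls, so it also yields the Jurdjevic--Kupka theorem from which the condition was first deduced. The Borsuk--Ulam theorem provides a control with dense jumps that takes the origin back to itself. Under the rank condition, the jumps make the linearization along this loop controllable. The implicit function theorem and a rescaling then give exact steering between any two states, in any prescribed time, by piecewise constant controls.
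\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{basic} question about a network is whether inputs at a few nodes can determine the state of all of them. When the nodes interact linearly and in pairs, Kalman's rank condition answers it, and Liu \textit{et al.} \cite{liu} used that condition to count the control nodes that a graph needs. Interactions among $k$ nodes at a time lead to a $k$-uniform hypergraph and to polynomial dynamics of degree $k-1$. In 2020, Chen \textit{et al.} \cite{chen} extended Kalman's condition to these dynamics for even $k$: the system is strongly controllable exactly when the input directions generate the whole state space under the adjacency tensor \cite[Corollary 1]{chen}. Pickard \textit{et al.} \cite{pickard} have recently studied a structural version of the problem.

The proof in \cite{chen} computes Lie brackets and leaves the steering to a theorem of Jurdjevic and Kupka \cite{jk}, which rests on the method of saturation. Glatt-Holtz \textit{et al.} \cite{ghm} and Beauchard and Pozzoli \cite{bp} gave the most direct forms of that method known to us. One shows that motions which can be approximated in short time are closed under composition and limits. A first limit of large controls gives translations in the input directions. A second limit, with the drift conjugated by large translations, gives new directions, and this step is iterated. Lastly, approximate steering is made exact, either by an accessibility theorem \cite{bp} or by uniform approximation and Brouwer's theorem \cite{ghm}. Another route passes through the local controllability theorems of Brunovsk\'y \cite{brunovsky} or Sussmann \cite{sussmann}, which then carry the difficulty; see Melody \textit{et al.} \cite{melody} for the homogeneous case.

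We use Coron's return method \cite{coron} instead, and look for a trajectory from the origin to the origin whose linearization is controllable. For a system without drift, one can close a trajectory by retracing it \cite{coron,sontag}. A drift prevents this. Our observation is that, for an odd drift, the Borsuk--Ulam theorem supplies the loop.

The other ingredients are known. That irregular inputs have controllable linearizations under a bracket condition is the idea of Malliavin's proof of H\"ormander's theorem; see \cite{hp,gs} for pathwise versions. Dense jumps, the elementary form of irregularity used here, come from the observable functions of Kuksin \textit{et al.} \cite{kns} and Nersesyan \cite{nersesyan}. The latter work, which combines them with the return method for the Navier--Stokes system, is the closest to ours in technique. Applying the Borsuk--Ulam theorem to a sphere of functions is familiar from the Hobby--Rice theorem \cite{hr}, but we know of no earlier use of it to obtain a return trajectory. This paper offers two things:
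\begin{itemize}
\item We prove the rank condition for even $k$, together with the Jurdjevic--Kupka theorem as stated in \cite[Theorem 1]{chen}, from a single trajectory. Beyond basic facts on differential equations, we quote only the Borsuk--Ulam and implicit function theorems. Approximate reachability, limits of large controls and the accessibility theorem do not appear.
\item We obtain from the same argument Brunovsk\'y's local theorem in the case of a smooth odd drift and constant input directions.
\end{itemize}

Section \ref{sec:pre} fixes notation, and Section \ref{sec:main} contains the proof. Two examples follow in Section \ref{sec:ex}. Section \ref{sec:dis} compares the proof with saturation and treats non-homogeneous drifts, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Tensors and Uniform Hypergraphs}
Let $k\geq 2$, and let $\A\in\R^{n\times\dots\times n}$ be a tensor of order $k$ that is symmetric in its last $k-1$ indices. Contracting these indices with vectors $v_1,\dots,v_{k-1}\in\R^n$ gives a vector $\A v_1\cdots v_{k-1}$, written $\A x^{k-1}$ when every $v_l$ equals $x$. Each homogeneous polynomial vector field of degree $k-1$ has the form $\A x^{k-1}$.

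A \textit{$k$-uniform hypergraph} on the nodes $1,\dots,n$ is a collection of $k$-element sets of nodes, its \textit{hyperedges}. Its \textit{adjacency tensor} has the entry $1/(k-1)!$ wherever the indices form a hyperedge, and zeros elsewhere. This tensor is symmetric in all indices, as are its weighted versions, so they belong to the class above.

\subsection{Lie Brackets}
The \textit{Lie bracket} of smooth vector fields $g,h$ on $\R^n$ is
\begin{equation}
[g,h]=(\nabla h)g-(\nabla g)h,
\end{equation}
where $\nabla$ denotes the Jacobian matrix. We identify vectors with constant fields. The \textit{rank} of a Lie algebra of vector fields at a point is the dimension of its space of values there.

The Lie algebra generated by a set of fields is spanned by the generators and their \textit{nested brackets} $[g_1,[g_2,\dots,[g_{l-1},g_l]\dots]]$. Indeed, this span is preserved by bracketing with a generator, and hence, by the Jacobi identity, with any element of the algebra.

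\subsection{Odd Maps}
Let $S^n$ be the unit sphere of $\R^{n+1}$. A map $F$ is \textit{odd} if $F(-c)=-F(c)$ for all $c$.

\textit{Theorem 1 (Borsuk--Ulam \cite{borsuk}):} Every continuous odd map $S^n\to\R^n$ has a zero.

\section{Hypergraph Controllability}\label{sec:main}
\subsection{Dynamics and the Rank Condition}
For a matrix $B\in\R^{n\times m}$ with columns $b_1,\dots,b_m$, consider
\begin{equation}\label{eq:sys}
\dot x=f(x)+Bu,\qquad f(x)=\A x^{k-1}.
\end{equation}
When $\A$ is an adjacency tensor, this is the hypergraph model of \cite{chen}. Let $\g$ be the Lie algebra generated by $f,b_1,\dots,b_m$.

\textit{Definition 1:} The system (\ref{eq:sys}) is \textit{strongly controllable} if for all $y_0,y_1\in\R^n$ and all $T>0$, some integrable control has a trajectory on $[0,T]$ with $x(0)=y_0$ and $x(T)=y_1$.

\textit{Definition 2 (\cite{chen}):} $\C(\A,B)$ is the smallest subspace of $\R^n$ that contains $b_1,\dots,b_m$ and contains $\A v_1\cdots v_{k-1}$ whenever it contains $v_1,\dots,v_{k-1}$.

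In \cite{chen} this subspace is built by repeatedly adjoining such products, and it is the column space of the controllability matrix.

\textit{Theorem 2:} Let $k$ be even. The following are equivalent:
\begin{itemize}
\item[(a)] the system (\ref{eq:sys}) is strongly controllable;
\item[(b)] $\C(\A,B)=\R^n$;
\item[(c)] $\g$ has rank $n$ at every point;
\item[(d)] $\g$ has rank $n$ at the origin.
\end{itemize}
When they hold, piecewise constant controls suffice in (a).

The equivalence of (a) and (b) is the rank condition of \cite{chen}. The equivalence of (a), (c) and (d) is the theorem of \cite{jk} quoted there.

Fix $T>0$. For $u\in L^1([0,T],\R^m)$, let $x$ be the solution with $x(0)=0$, and set $E(u)=x(T)$ if $x$ exists on $[0,T]$. We need the usual dependence of solutions on the input: the \textit{endpoint map} $E$ is $C^1$ on an open set containing $u=0$, and $DE(u)w=z(T)$, where
\begin{equation}\label{eq:lin}
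\dot z=\nabla f(x)z+Bw,\qquad z(0)=0.
\end{equation}
This is the implicit function theorem for the equation $x(t)=\int_0^t(f(x)+Bu)$ in $C([0,T],\R^n)$, whose linearization in $x$ is a uniquely solvable Volterra equation.

\subsection{A Loop with Controllable Linearization}
\textit{Definition 3:} A bounded control $u$ is \textit{jagged} if it has one-sided limits everywhere and, for each $j$, the times at which $u_j$ jumps and no other component jumps are dense in $[0,T]$.

\textit{Lemma 1:} If $f$ is odd, then $E(u_*)=0$ for some jagged control $u_*$.

\textit{Proof:} For $j=1,\dots,m$, list the points of $(0,T)\cap(\mathbb{Q}+j\sqrt2)$ as $t_{j1},t_{j2},\dots$. These $m$ sets are dense and disjoint. The function
\begin{equation*}
r_j(t)=\sum_{l:\ t_{jl}\leq t}2^{-l}
\end{equation*}
jumps by $2^{-l}$ at $t_{jl}$ and is continuous elsewhere, so $r=(r_1,\dots,r_m)$ is jagged. A nonzero polynomial has finitely many roots, so
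\begin{equation}\label{eq:family}
u^c(t)=\varepsilon\,(c_0+c_1t+\dots+c_nt^n)\,r(t)
\end{equation}
is jagged for every $c\in S^n$ and $\varepsilon>0$. For small $\varepsilon$, the map $c\mapsto E(u^c)$ is defined and continuous on $S^n$. It is odd, because $(-x,-u)$ solves (\ref{eq:sys}) whenever $(x,u)$ does. By Theorem 1 it has a zero. \hfill $\blacksquare$

\textit{Lemma 2:} If $\g$ has rank $n$ at the origin, then $DE(u)$ is onto for every jagged $u$ in the domain of $E$.

\textit{Proof:} Let the row vector $\eta$ annihilate the image of $DE(u)$, and solve
\begin{equation*}
\dot p=-p\,\nabla f(x),\qquad p(T)=\eta.
\end{equation*}
For a smooth vector field $g$, define the continuous function $h_g(t)=p(t)g(x(t))$. By (\ref{eq:lin}), $\frac{d}{dt}(pz)=pBw$, so $\int_0^TpBw\,dt=\eta\,DE(u)w=0$ for all $w$. Thus $h_{b_j}\equiv0$ for every $j$.

Suppose that $h_g\equiv0$. At each $t\in(0,T)$, the trajectory has the one-sided derivatives $f(x(t))+Bu(t\pm)$. Differentiating $h_g$ from the right and from the left gives
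\begin{equation}\label{eq:jump}
0=h_{[f,g]}(t)+\sum_{j=1}^m u_j(t\pm)\,h_{[b_j,g]}(t).
\end{equation}
Subtract the two identities at a time when only $u_j$ jumps. We find that $h_{[b_j,g]}$ vanishes on a dense set, and hence everywhere. This holds for each $j$, so (\ref{eq:jump}) also gives $h_{[f,g]}\equiv0$.

Up to sign, every nonzero nested bracket of $f,b_1,\dots,b_m$ has some $b_j$ as its last entry. Hence $h_g\equiv0$ for all nested brackets $g$. Since $x(0)=0$ and $f(0)=0$, we get $p(0)g(0)=0$ for all $g\in\g$. The rank assumption forces $p(0)=0$, and therefore $\eta=0$. \hfill $\blacksquare$

\subsection{Controllability of Even Uniform Hypergraphs}
\textit{Proof of Theorem 2:}

(a)$\Rightarrow$(b). The subspace $\C(\A,B)$ contains the $b_j$ and is mapped into itself by $f$. The system can thus be solved inside it, and by uniqueness no trajectory from the origin leaves it.

(b)$\Rightarrow$(c). Bracketing with a constant field is differentiation in its direction. As observed in \cite{chen}, this gives
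\begin{equation*}
[v_1,[v_2,\dots,[v_{k-1},f]\dots]]=(k-1)!\,\A v_1\cdots v_{k-1}.
\end{equation*}
So the constant fields in $\g$ form a subspace with both properties in Definition 2, and they include all of $\C(\A,B)$.

(c)$\Rightarrow$(d) is immediate.

(d)$\Rightarrow$(a). Since $k$ is even, $f$ is odd. Lemmas 1 and 2 give a control $u_*$ with $E(u_*)=0$ and $DE(u_*)$ onto.

\textit{Step 1: Nearby targets.} Step functions are dense in $L^1$, so there are step functions $w_1,\dots,w_n$ whose images under $DE(u_*)$ form a basis of $\R^n$. By the implicit function theorem,
\begin{equation}\label{eq:ift}
E(u+s_1w_1+\dots+s_nw_n)=y
\end{equation}
has a solution $s\in\R^n$ for every $(u,y)$ near $(u_*,0)$ in $L^1\times\R^n$. Take for $u$ a step function near $u_*$. Then every $y$ in a ball about the origin is reached from the origin at time $T$ by a step function.

\textit{Step 2: All targets.} If $(x,u)$ solves (\ref{eq:sys}) and $\lambda\geq1$, then so does
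\begin{equation*}
\bigl(\lambda x(\lambda^{k-2}t),\ \lambda^{k-1}u(\lambda^{k-2}t)\bigr).
\end{equation*}
Thus $\lambda y$ is reached at time $\lambda^{2-k}T\leq T$. By first resting at the origin with $u=0$, we reach every point of $\R^n$ at time exactly $T$.

\textit{Step 3: All initial states.} The drift $-f$ also satisfies (d). Applying Steps 1 and 2 to it, and reversing time and the sign of the control, we steer (\ref{eq:sys}) from any point to the origin in time $T$. Any two states are therefore joined in time $2T$ by a piecewise constant control, and $T>0$ was arbitrary. \hfill $\blacksquare$

\section{Examples}\label{sec:ex}
\subsection{An Even Uniform Hypergraph}
Take one hyperedge on four nodes, with inputs at the first three:
\begin{align*}
\dot x_1&=x_2x_3x_4+u_1, & \dot x_2&=x_1x_3x_4+u_2,\\
\dot x_3&=x_1x_2x_4+u_3, & \dot x_4&=x_1x_2x_3.
\end{align*}
The linearization at rest cannot move $x_4$. Along a jagged control, the argument of Lemma 2 runs as follows. From $p_1=p_2=p_3=0$, the equation for $\dot p_1$ gives $p_4x_2x_3\equiv0$. The jumps of $u_2$ then give $p_4x_3\equiv0$, and the jumps of $u_3$ give $p_4\equiv0$.

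\subsection{A Tensor of Odd Order}
The system $\dot x_1=2x_1x_2+u$, $\dot x_2=x_1^2$ comes from a symmetric tensor of order three and has $\C(\A,B)=\R^2$. It is not controllable, since $x_2$ never decreases. Lemma 2 still applies, but the conclusion of Lemma 1 fails: a loop at the origin must have $x_1\equiv0$, and hence $u=0$. The existence of the loop is the only part of our proof that uses the parity of $k$.

\section{Discussion}\label{sec:dis}
In a proof by saturation, each new direction in $\C(\A,B)$ must be realized by an approximate motion, built from the approximate motions found before it. Here the directions are generated by differentiating the identity $h_g\equiv0$ along one fixed trajectory. Lemma 2 and Step 1 take the place of the accessibility theorem, and Lemma 1 takes the place of the whole saturation argument. Blow-up needs no separate care, because the loop lies near the rest solution and the rescaling is exact. The price is the appeal to Theorem 1, which gives no formula for the $n+1$ coefficients in (\ref{eq:family}).

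In the proof that (d) implies (a), homogeneity first enters in Step 2. What precedes it proves the following case of Brunovsk\'y's theorem \cite{brunovsky}.

\textit{Corollary 1:} Let $f$ be any smooth odd vector field on $\R^n$, and suppose that the Lie algebra generated by $f,b_1,\dots,b_m$ has rank $n$ at the origin. Then for all $T,\delta>0$, the system $\dot x=f(x)+Bu$ reaches a whole neighborhood of the origin from the origin at time $T$, using piecewise constant controls bounded by $\delta$.

\textit{Proof:} Lemmas 1 and 2 and Step 1 apply unchanged. Choose $\varepsilon$ in (\ref{eq:family}) so that $|u_*|\leq\delta/2$, and choose the step function $u$ in (\ref{eq:ift}) with the same bound. The solution $s$ tends to zero as $(u,y)\to(u_*,0)$, so $|\sum_i s_iw_i|\leq\delta/2$ when $(u,y)$ is close enough to $(u_*,0)$. \hfill $\blacksquare$

Under this Lie rank assumption, Corollary 1 covers non-uniform hypergraphs whose hyperedges all have even size, if the drift is taken to be the sum of the drifts of the uniform parts.

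\section{Conclusion}\label{sec:con}
We proved the rank condition for even uniform hypergraphs, and the Jurdjevic--Kupka theorem behind it, from two facts. An odd system has a jagged loop at the origin, and under the rank condition such a loop has a controllable linearization. For odd $k$ the second fact remains true. It would be interesting to know which odd uniform hypergraphs, with which control nodes, admit a jagged loop.

\end{document}
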